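\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\oracle}{\mathcal{O}}
\newcommand{\FD}{F_{\calD}}
\newcommand{\FP}{F_{\calP}}

\title{Private Second-Order Stationary Points:\\
A Short Proof for Empirical and Population Risks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

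\begin{abstract}
We study how to find an approximate second-order stationary point of a
non-convex risk under differential privacy. The main result of Ganesh, Liu, Oh
and Thakurta gives the rate $\tilde O((\sqrt d/n\eps)^{2/3})$ for the empirical
risk and $\tilde O(n^{-1/3}+(\sqrt d/n\eps)^{3/7})$ for the population risk.
Its proof, and the later work that repaired a gap in it, follow perturbed
gradient descent as it leaves a saddle point.

We give a short proof of both rates with one algorithm. For the population risk
it yields the stronger exponent $1/2$ of Liu and Talwar. Saddle points are
handled by the variance formula for a scalar Gaussian recursion, so no coupling
argument, restart schedule or private selection step is needed. Beyond textbook
facts, the only result we import is the matrix Hoeffding inequality, and the
empirical bound does not use it.
\end{abstract}

\section{Introduction}

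A randomized algorithm $\mathcal A$ is $(\eps,\delta)$-differentially private
(DP) \cite{DMNS06} if
\[
\Pr[\mathcal A(\calD)\in E]\le e^{\eps}\Pr[\mathcal A(\calD')\in E]+\delta
\]
for every event $E$ and all neighboring datasets $\calD,\calD'$, that is,
datasets that agree in all but one record. We consider private optimization of a
non-convex loss $f(\cdot;z):\R^d\to\R$ from records $\calD=(z_1,\dots,z_n)$.
For a batch $S$ of records, $F_S$ denotes the average of $f(\cdot;z)$ over
$z\in S$. The target is either the empirical risk $\FD$ or, when the records are
independent samples from a distribution $\calP$, the population risk
$\FP=\E_{z\sim\calP}f(\cdot;z)$.

Global minimization is intractable in general, and a small gradient does not
rule out a saddle point. One therefore asks for a point at which the gradient is
small and the Hessian has no strongly negative eigenvalue. Ganesh, Liu, Oh and
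Thakurta \cite{GLOT23} stated rates for this task for both risks. Tao et al.\
\cite{TZY25} later pointed out a gap in their saddle point lemma, and Liu and
Talwar \cite{LT25} repaired the argument and improved the population rate.
Our aim is a proof of these rates that can be checked in a few pages.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c||c|c|c|c|}
\hline
 & empirical & population & saddle points are left by & main loop returns\\
\hline
\cite{GLOT23} & $\theta^{2/3}$ & $n^{-1/3}+\theta^{3/7}$ & perturbed descent & a list\\
\cite{TZY25} & -- & $n^{-1/3}+\theta^{2/5}$ & perturbed descent & a point\\
\cite{LT25} & -- & $n^{-1/3}+\theta^{1/2}$ & perturbed descent on a quadratic & a list\\
\cite{XTD26} & $\theta^{2/3}$ & $n^{-1/3}+\theta^{1/2}$ & perturbed descent & a point\\
\hline
Here & $\theta^{2/3}$ & $n^{-1/3}+\theta^{1/2}$ & one negative curvature step & a point\\
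\hline
\end{tabular}
\caption{Stated rates for finding an $\alpha$-SOSP, where
$\theta=\sqrt{d\log(1/\delta)}/(n\eps)$. Logarithms and the parameters of the
loss are suppressed.}
\label{tab:rates}
\end{table}

\subsection{Main results}

\begin{definition}[Second-order stationary point, \cite{NP06}]
Let $F$ have a $\rho$-Lipschitz Hessian. A point $x$ is an $\alpha$-SOSP of $F$
if $\|\nabla F(x)\|\le\alpha$ and $\nabla^2F(x)\succeq-\sqrt{\rho\alpha}\,I$.
\end{definition}

Throughout, $\eps\in(0,1]$, $\delta\in(0,1/2]$, the failure probability is
$\omega\in(0,1)$, and
\[
\theta:=\frac{\sqrt{d\log(1/\delta)}}{n\eps},\qquad
\ell:=\Big\lceil6\log\frac{8nd}{\omega}\Big\rceil .
\]
Let the losses be $G$-Lipschitz, $M$-smooth and $\rho$-Hessian Lipschitz, and
let the initial excess risk be at most $B$. We give an $(\eps,\delta)$-DP
algorithm that, with probability at least $1-\omega$, returns an $\alpha$-SOSP
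with
\begin{align*}
\alpha&=O\Big(\ell^{3/2}\big[(BGM\theta^2)^{1/3}+G\theta\big]\Big)
&&\text{for $\FD$ (Theorem~\ref{thm:emp}),}\\
\alpha&=O\Big(\ell^{3/2}\big[(BGM/n)^{1/3}+(BM\theta)^{1/2}
+G/\sqrt n+G\theta\big]\Big)
&&\text{for $\FP$ (Theorem~\ref{thm:pop}).}
\end{align*}
Neither bound depends on $\rho$. The algorithm runs in polynomial time and can
be implemented with gradients alone (Appendix~\ref{app:impl}).
Table~\ref{tab:rates} places the rates next to earlier ones.

These bounds imply the guarantees of the ``Empirical'' and ``Population''
theorems of \cite{GLOT23}, including the dependence on $B$, $G$ and $M$, with
the power of the logarithm lowered from $6$ and $3$ to $3/2$. The terms
$G\theta$ and $G/\sqrt n$ are the error of a single gradient estimate. They are
dominated in the range that the parameter choices of \cite{GLOT23} presuppose
(Corollary~\ref{cor:compare}). Our algorithm differs from theirs, and we make no
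claim about theirs. Their separate results on excess risk are not treated here.

\subsection{Our techniques}

\paragraph{Descent.}
We step against the gradient when it is large, and along a direction of negative
curvature otherwise. This classical scheme was combined with variance reduction
in \cite{FLLZ18} and with privacy in \cite{GW23}. If gradients are known to
within $\gamma$, a step of length $r$ of either kind lowers the risk by
$\gamma r$. The whole path therefore has length at most $B/\gamma$, and we charge
the queries to this length.

\paragraph{Gradients.}
Let $p(t)$ be the integer obtained by clearing the lowest nonzero binary digit
of $t$. We estimate the gradient at $x_t$ by adding a gradient difference to the
estimate at $x_{p(t)}$. Each estimate is then a sum of logarithmically many
answers, and each step of the path is spanned by logarithmically many queries.
This is the tree estimator of \cite{AFKT21,ABG23}, which \cite{GLOT23} suggested
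trying. We use a single tree, with no restarts. As in \cite{LT25}, batch sizes
adapt to the distance traveled.

\paragraph{Curvature.}
The main simplification is Lemma~\ref{lem:curv}. We fix the Hessian $H$ of a
batch and run noisy gradient descent from $0$ on the shifted form
$u^\top(H+3\lambda I)u$. In an eigenbasis of $H$, each coordinate is a scalar
Gaussian recursion. If its eigenvalue $h$ has $h+3\lambda>0$, its variance is at
most a fixed multiple of $1/(h+3\lambda)$, so its contribution to the form is
small whatever $h$ is. The other coordinates contribute nothing positive. Hence
\emph{every long iterate is a direction of negative curvature}. Conversely, an
eigenvalue below $-4\lambda$ makes one variance grow exponentially, so a long
iterate appears. The same noise provides privacy. No Taylor remainder or
gradient estimation error enters the recursion.

\subsection{Further related work}

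The closest work is \cite{LT25}, which also runs a noisy linear recursion with a
frozen Hessian until it leaves a ball. There the recursion is part of the descent
path. Its analysis, like those in \cite{WCX19,GLOT23,TZY25}, follows
\cite{JGN17}: two coupled runs show that the iterate moves, and a second
inequality turns movement into descent. The algorithm of \cite{LT25} also
maintains a variance-reduced Hessian and counters for drift, escape duration and
number of escapes. Xu et al.\ \cite{XTD26} state both rates in a minimax setting,
using perturbed descent with a movement test. Warm starts give better rates in
some regimes \cite{LUW24}, in general at the price of exponential time.

Noisy power iteration is a standard tool for private eigenvector computation
\cite{HR13,HP14}; see \cite{EN26} for a recent gap-free analysis for Gaussian
data. Finding negative curvature from gradients is the subject of
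\cite{XJY18,AL18,ZL21}. Gao and Wright \cite{GW23} instead perturb the whole
Hessian, whose sensitivity is larger than that of a Hessian--vector product by a
factor $\sqrt d$. Analyzing noisy descent on a quadratic one eigendirection at a
time goes back at least to \cite{GHJY15}. Our contribution is to use that
calculation, with a shift, as a private curvature oracle, and to give one
accounting of all queries that serves both risks. The exponents are not new.

\section{Preliminary}
\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of
a matrix. Each $\xi$, with or without a subscript, is a fresh sample from
$\calN(0,I_d)$.

\begin{definition}
A twice differentiable $f:\R^d\to\R$ is $G$-Lipschitz if $\|\nabla f(x)\|\le G$,
is $M$-smooth if $\|\nabla^2f(x)\|\le M$, and is $\rho$-Hessian Lipschitz if
$\|\nabla^2f(x)-\nabla^2f(y)\|\le\rho\|x-y\|$, for all $x,y$.
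\end{definition}

All three properties pass to averages and expectations.

\begin{fact}[Landau's inequality]
\label{fact:landau}
A $G$-Lipschitz, $\rho$-Hessian Lipschitz function on $\R^d$ is
$2\sqrt{G\rho}$-smooth. In particular, every point is a $4G$-SOSP.
\end{fact}

\begin{fact}
\label{fact:gauss}
If $X\sim\calN(0,\sigma^2)$, then $\Pr[X^2>2\ell\sigma^2]\le2e^{-\ell}$ and
$\Pr[|X|\le1]\le1/\sigma$.
\end{fact}

\begin{theorem}[{Matrix Hoeffding, \cite[Theorem 1.3]{Tro12}}]
\label{thm:hoeffding}
If $X_1,\dots,X_b$ are independent, mean-zero, symmetric $q\times q$ matrices
with $\|X_i\|\le R$, then
$\Pr[\|\sum_iX_i\|\ge a]\le2q\exp(-a^2/(8bR^2))$ for all $a\ge0$.
\end{theorem}

A vector $y$ has the same norm as the symmetric matrix
$\left(\begin{smallmatrix}0&y^\top\\y&0\end{smallmatrix}\right)$. So if
$Y_1,\dots,Y_b$ are i.i.d.\ vectors in $\R^d$, or symmetric $d\times d$
matrices, of norm at most $s$, then centering and taking $R=2s$ gives
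\begin{equation}
\label{eq:conc}
\Pr\Big[\Big\|\frac1b\sum_iY_i-\E Y_1\Big\|>s\sqrt{32\ell/b}\Big]\le4de^{-\ell}.
\end{equation}

The next lemma is standard (see \cite{BS16,FZ21}). It covers reused and disjoint
batches at once.

\begin{lemma}[Adaptive Gaussian composition]
\label{lem:comp}
Suppose an algorithm sees the data only through a bounded number of releases
$y_j=m_j(\calD)+\nu_j\xi_j$, where the map $m_j$, the scale $\nu_j>0$ and the
decision to stop are determined by the earlier releases. For neighbors
$\calD,\calD'$, call $\|m_j(\calD)-m_j(\calD')\|^2/\nu_j^2$ the \emph{cost} of
release $j$. If the total cost is at most $\tau:=\eps^2/(8\log(1/\delta))$ for
all neighbors and every transcript $(y_j)$, then the algorithm is
$(\eps,\delta)$-DP.
\end{lemma}

Fact~\ref{fact:landau} and Lemma~\ref{lem:comp} are proved in
Appendix~\ref{app:prelim}. Proofs omitted from the next section are in
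Appendix~\ref{app:main}.

\section{Convergence to Stationary Points}
\label{sec:main}

\begin{assumption}
\label{assump}
Every loss $f(\cdot;z)$ is $G$-Lipschitz, $M$-smooth and $\rho$-Hessian Lipschitz
on $\R^d$. The target $F\in\{\FD,\FP\}$ satisfies $F(x_0)-\inf F\le B$ at a
public point $x_0$.
\end{assumption}

This is the unconstrained setting in which \cite{GLOT23} study stationary points,
except that we bound the risk only at $x_0$. It is assumed from now on.

The algorithm has one accuracy parameter $\gamma$ and aims at a
$150\gamma$-SOSP. By Fact~\ref{fact:landau}, we may replace $M$ by
$\min\{M,2\sqrt{G\rho}\}$, which only improves our bounds, and we may simply
return $x_0$ if $\gamma>G$. Both of our choices of $\gamma$ will satisfy
$\gamma\ge G/n$ and $\gamma^3\ge BGM/n^2$. Setting
$\lambda:=\sqrt{6\rho\gamma}$, we may therefore assume
\begin{equation}
\label{eq:range}
\gamma\le G,\qquad BM/\gamma^2\le n^2,\qquad M/\lambda\le\sqrt{G/\gamma}\le n.
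\end{equation}

We use three oracles. Each call has a \emph{size}, which will govern both its
privacy cost and the number of samples it needs.

\begin{definition}[Oracles]\leavevmode
\begin{enumerate}
\item A call $\oracle_1(x)$ has size $G$. It is \emph{accurate} if its answer is
within $\gamma/\ell$ of $\nabla F(x)$.
\item A call $\oracle_2(x,y)$ has size $\min\{2G,M\|x-y\|\}$. It is accurate if
its answer is within $\gamma/\ell$ of $\nabla F(x)-\nabla F(y)$.
\item A call $\oracle_3(x)$ has size $\gamma M/\lambda$, which is at most $G$ by
\eqref{eq:range}. It is accurate if it returns a unit vector $v$ with
$v^\top\nabla^2F(x)v\le-\lambda$, or if it returns $\bot$ and
$\nabla^2F(x)\succeq-5\lambda I$.
\end{enumerate}
\end{definition}

\subsection{Meta framework}

Algorithm~\ref{alg:main} is the outer loop. Recall that $p(t)=t-2^j$, where
$2^j$ is the largest power of two dividing $t$. The budget rule makes privacy
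hold on every run, including runs with inaccurate answers.

\begin{algorithm}[ht]
\caption{Descent with a query budget}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $T=\lfloor BM/(2\gamma^2)\rfloor$ and $W=2G+\ell BM/\gamma$
\STATE \textbf{Budget rule:} if a call would bring the total size above $W$,
return $x_0$ instead of making it
\FOR{$t=0,\dots,T$}
\STATE $g_t=\oracle_1(x_0)$ if $t=0$, and
$g_t=g_{p(t)}+\oracle_2(x_t,x_{p(t)})$ otherwise
\IF{$\|g_t\|>3\gamma$}
\STATE $x_{t+1}=x_t-(2\gamma/M)\,g_t/\|g_t\|$
\ELSE
\STATE $v=\oracle_3(x_t)$; if $v=\bot$, \textbf{return} $x_t$
\STATE $x_{t+1}=x_t\pm(\lambda/\rho)v$, with a sign that makes
$\langle g_t,x_{t+1}-x_t\rangle\le0$
\ENDIF
\ENDFOR
\STATE \textbf{return} $x_0$
\end{algorithmic}
\end{algorithm}

The guarantee for the outer loop is deterministic.

\begin{lemma}
\label{lem:frame}
Every run of Algorithm~\ref{alg:main} makes at most $\min\{3n^2,W/\gamma\}$
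calls, and their sizes $s$ satisfy $\sum s\le W$ and $\sum s^2\le2GW$. If all
calls are accurate, the output is a $150\gamma$-SOSP of $F$.
\end{lemma}

\subsection{Private oracles}

Each call is answered from a batch $S$. With $\sigma_1^2=\gamma^2/(8d\ell^3)$,
let
\[
\oracle_1(x)=\nabla F_S(x)+\sigma_1\xi,\qquad
\oracle_2(x,y)=\nabla F_S(x)-\nabla F_S(y)+\sigma_1\xi,
\]
and let $\oracle_3(x)$ run Algorithm~\ref{alg:curv} on $H=\nabla^2F_S(x)$.

\begin{algorithm}[ht]
\caption{Negative curvature search}
\label{alg:curv}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a symmetric matrix $H$ with $\|H\|\le M$
\STATE Set $N=M+3\lambda$, $K=\lceil4\ell N/\lambda\rceil$,
$\sigma_2^2=\lambda/(2d\ell N)$ and $u_0=0$
\FOR{$k=1,\dots,K$}
\STATE $u_k=u_{k-1}-\frac1N(H+3\lambda I)u_{k-1}+\sigma_2\xi_k$
\STATE if $\|u_k\|>1$, \textbf{return} $u_k/\|u_k\|$
\ENDFOR
\STATE \textbf{return} $\bot$
\end{algorithmic}
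\end{algorithm}

By \eqref{eq:range} we have $N/\lambda\le4n$. Since $8nd$ and $\ell$ are both at
most $e^{\ell/2}$,
\begin{equation}
\label{eq:K}
K\le5\ell N/\lambda\le20\ell n,\qquad \sigma_2^{-2}\le8nd\ell\le e^{\ell}.
\end{equation}
The next lemma takes the place of the saddle point analysis of earlier work.

\begin{lemma}
\label{lem:curv}
With probability at least $1-3dKe^{-\ell}$, either Algorithm~\ref{alg:curv}
returns a unit vector $v$ with $v^\top Hv\le-2\lambda$, or it returns $\bot$ and
$H\succeq-4\lambda I$.
\end{lemma}

\begin{proof}
For the analysis, continue the recursion for all $K$ steps. Work in an
orthonormal eigenbasis of $H$ with eigenvalues $h_i$. The $i$-th coordinate of
$u_k$ has law
\[
u_{k,i}\sim\calN\Big(0,\ \sigma_2^2\sum_{j=0}^{k-1}a_i^{2j}\Big),
\qquad a_i:=1-\frac{h_i+3\lambda}{N}\ge0 .
\]
If $h_i+3\lambda>0$, this variance is at most
$\sigma_2^2/(1-a_i)=N\sigma_2^2/(h_i+3\lambda)$. By Fact~\ref{fact:gauss}, except
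with probability $2e^{-\ell}$,
\[
(h_i+3\lambda)\,u_{k,i}^2\le2\ell N\sigma_2^2=\lambda/d .
\]
If $h_i+3\lambda\le0$, this inequality is trivial. Summing over $i$, we find that
except with probability $2dKe^{-\ell}$, all $k\le K$ satisfy
$u_k^\top(H+3\lambda I)u_k\le\lambda$. Then $\|u_k\|>1$ implies
$u_k^\top Hu_k\le-2\lambda\|u_k\|^2$.

Now suppose that some $h_i<-4\lambda$. Then $a_i\ge1+\lambda/N\ge2^{\lambda/N}$.
As $K-1\ge3\ell N/\lambda$, the standard deviation of $u_{K,i}$ is at least
$\sigma_2a_i^{K-1}\ge e^{-\ell/2}2^{3\ell}\ge e^{\ell}$. Returning $\bot$
requires $|u_{K,i}|\le1$, which has probability at most $e^{-\ell}$ by
Fact~\ref{fact:gauss}.
\end{proof}

All three oracles now obey the same two rules. Define the \emph{weight} of a call
of size $s$ as $w:=16\ell^{3/2}s/\gamma$, and let $b$ denote its batch size.

\begin{lemma}
\label{lem:oracles}
Run Algorithm~\ref{alg:main} with these oracles, where the indices of the records
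in each batch are determined by the earlier answers.
\begin{enumerate}
\item[(i)] Suppose that on every run and for every record,
$\sum(n\theta w/b)^2\le1$, where the sum is over the calls whose batch contains
that record. Then the algorithm is $(\eps,\delta)$-DP.
\item[(ii)] Suppose that $F=\FD$ and every batch is $\calD$, or that $F=\FP$ and
every batch consists of $b\ge w^2$ fresh samples. Then with probability at least
$1-\omega$ all calls are accurate.
\end{enumerate}
\end{lemma}

\subsection{Convergence to an SOSP of the empirical risk}

For the empirical risk, every call uses all the data. By Lemmas~\ref{lem:frame}
and~\ref{lem:oracles}, it remains to choose $\gamma$ so that
$\theta^2\sum w^2\le1$.

\begin{theorem}[Empirical]
\label{thm:emp}
Under Assumption~\ref{assump} with $F=\FD$, answer every call with $S=\calD$ and
set
\[
\gamma=64\,\ell^{3/2}\big[(BGM\theta^2)^{1/3}+G\theta\big].
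\]
Then Algorithm~\ref{alg:main} is $(\eps,\delta)$-DP, and with probability at
least $1-\omega$ it returns a $150\gamma$-SOSP of $\FD$.
\end{theorem}

\subsection{Convergence to an SOSP of the population risk}

For the population risk, each call gets a fresh batch just large enough for both
parts of Lemma~\ref{lem:oracles}. It remains to choose $\gamma$ so that the data
do not run out.

\begin{theorem}[Population]
\label{thm:pop}
Under Assumption~\ref{assump} with $F=\FP$, answer a call of weight $w$ with the
next $b=1+\lfloor w^2+n\theta w\rfloor$ unused records, and set
\[
\gamma=64\,\ell^{3/2}\Big[\Big(\frac{BGM}{n}\Big)^{1/3}+(BM\theta)^{1/2}
+\frac{G}{\sqrt n}+G\theta\Big].
\]
Then Algorithm~\ref{alg:main} uses at most $n$ records, is $(\eps,\delta)$-DP,
and with probability at least $1-\omega$ returns a $150\gamma$-SOSP of $\FP$.
\end{theorem}

We finish by recovering the bounds of \cite{GLOT23} in their original form.
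Without logarithmic factors, these are
\[
\alpha_{\rm emp}=(BGM\theta^2)^{1/3},\qquad
\alpha_{\rm pop}=(BGM/n)^{1/3}+G^{1/7}(BM\theta)^{3/7},
\]
and they come with the drift thresholds
\[
\kappa_{\rm emp}=\frac{G^{4/3}B^{1/3}}{M^{5/3}}\,\theta^{2/3},\qquad
\kappa_{\rm pop}=\max\Big\{\frac{G^{4/3}B^{1/3}}{M^{5/3}n^{1/3}},\
\Big(\frac{GB^{2/3}}{M^{5/3}}\Big)^{6/7}\theta^{4/7}\Big\}.
\]
Both theorems there presuppose $\kappa\le B/M$, up to logarithms. The empirical
one calibrates its noise to $\tilde O(B/(M\kappa))$ fresh gradients, of which at
least one is needed. The population one draws a batch of $n\kappa M/B$ out of the
$n$ records. If $B$ is read as a bound on each loss, we do not need even this
condition.

\begin{corollary}
\label{cor:compare}
Suppose that the relevant $\kappa$ is at most $B/M$. Then the outputs in
Theorems~\ref{thm:emp} and~\ref{thm:pop} are, with probability at least
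$1-\omega$, an $O(\ell^{3/2}\alpha_{\rm emp})$-SOSP of $\FD$ and an
$O(\ell^{3/2}\alpha_{\rm pop})$-SOSP of $\FP$. If each loss takes values in an
interval of length $B$, the same holds for all $\kappa$, on running the algorithm
with $\min\{G,\sqrt{2BM}\}$ in place of $G$.
\end{corollary}

In \cite{GLOT23} these rates are stated for some member of a list, and selecting
that member privately costs additional error. Our output is a single point, so
both the list guarantee and the selection guarantee follow.

\section{Conclusion}

The rates for private second-order stationary points follow from a bound on the
length of the descent path, a dyadic gradient estimator, and the variance of a
Gaussian recursion. Two questions remain. The gap to the lower bounds of
\cite{ABG23} is unchanged. Also, our population algorithm reuses a batch within
each curvature search, and we bound its gradient evaluations only by
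$\tilde O(n^{5/4})$. It thus does not match the linear count that \cite{GLOT23}
mention outside their theorems, and it would be good to reach that count with an
equally short proof.

\appendix

\section{Omitted Proofs of Section~\ref{sec:prelim}}
\label{app:prelim}

\subsection{Proof of Fact~\ref{fact:landau}}

For a unit vector $v$ and $r>0$, Taylor's theorem gives
\[
r\|\nabla^2f(x)v\|\le\|\nabla f(x+rv)-\nabla f(x)\|+\rho r^2/2\le2G+\rho r^2/2 .
\]
Taking $r=2\sqrt{G/\rho}$ yields
$\|\nabla^2f(x)\|\le2\sqrt{G\rho}=\sqrt{\rho\cdot4G}$. \qed

\subsection{Proof of Lemma~\ref{lem:comp}}

Let $\Delta_j=(m_j(\calD)-m_j(\calD'))/\nu_j$, and run the algorithm on $\calD$.
The log-likelihood ratio of the transcript under $\calD$ and $\calD'$ is
$X+V/2$, where $X=\sum_j\langle\Delta_j,\xi_j\rangle$ and
$V=\sum_j\|\Delta_j\|^2\le\tau\le\eps$. Each $\Delta_j$ is fixed before $\xi_j$
is drawn, so $\E e^{aX-a^2V/2}=1$ for every real $a$. Hence
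$\E e^{aX}\le e^{a^2\tau/2}$, and Markov's inequality with $a=\eps/(2\tau)$ gives
$\Pr[X>\eps/2]\le e^{-\eps^2/(8\tau)}=\delta$. Outside this event the likelihood
ratio is at most $e^{\eps}$. \qed

\section{Omitted Proofs of Section~\ref{sec:main}}
\label{app:main}

\subsection{Proof of Lemma~\ref{lem:frame}}

There are at most $2(T+1)\le2+BM/\gamma^2\le\min\{3n^2,W/\gamma\}$ calls, by
\eqref{eq:range}. The budget rule gives $\sum s\le W$, and every size is at most
$2G$, so $\sum s^2\le2GW$. Now suppose that all calls made are accurate.

\emph{Gradients.}
Since $T\le n^2<2^{\ell-1}$, every $t\le T$ has at most $\ell-1$ binary digits.
So $g_t$ is a sum of at most $\ell$ answers whose targets telescope to
$\nabla F(x_t)$, and $\|g_t-\nabla F(x_t)\|\le\gamma$.

\emph{Descent.}
Let $r=\|x_{t+1}-x_t\|$. A gradient step has $r=2\gamma/M$, and a curvature step
has $r=\lambda/\rho=6\gamma/\lambda$. Taylor's theorem bounds
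$F(x_{t+1})-F(x_t)$ in the two cases by
\[
-2\gamma r+\frac{Mr^2}{2}=-\gamma r
\qquad\text{and}\qquad
\gamma r-\frac{\lambda r^2}{2}+\frac{\rho r^3}{6}=-\gamma r .
\]
Hence at all times the path has length at most $B/\gamma$.

\emph{Budget.}
Consider the calls made so far, together with the one about to be made. For each
of the at most $\ell-1$ values of $j$, the intervals $[p(t),t)$ of length $2^j$
are disjoint. By the triangle inequality, the calls to $\oracle_2$ have total
size at most $(\ell-1)MB/\gamma$. Every call to $\oracle_3$ but the latest was
followed by a step of length $r=6\gamma/\lambda$ and has size $Mr/6$. So the
calls to $\oracle_3$ have total size at most $MB/\gamma+G$. Adding $G$ for
$\oracle_1$ gives at most $W$, and the budget rule never applies.

\emph{Termination.}
A curvature step requires $\lambda\le\|\nabla^2F(x_t)\|\le M$, so every step has
length at least $2\gamma/M$. There are thus at most $T$ steps, and the loop
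cannot complete all $T+1$ iterations. The algorithm therefore returns some $x_t$
after an answer $\bot$. At that point $\|\nabla F(x_t)\|\le4\gamma$ and
$\nabla^2F(x_t)\succeq-5\lambda I=-\sqrt{150\rho\gamma}\,I$. \qed

\subsection{Proof of Lemma~\ref{lem:oracles}}

(i) We apply Lemma~\ref{lem:comp}. The releases are the answers of $\oracle_1$
and $\oracle_2$ and the iterates $u_k$ inside $\oracle_3$. A call whose batch
avoids the changed record costs nothing, so consider a call whose batch contains
it. In $\oracle_1$ and $\oracle_2$, the mean is an average of $b$ vectors of norm
at most $s$, so it moves by at most $2s/b$. In $\oracle_3$, the iterate $u_k$ is
computed only if $\|u_{k-1}\|\le1$, so its mean moves by at most $2M/(bN)$.
Using \eqref{eq:K}, and $M/\lambda=s/\gamma$ for $\oracle_3$, the costs in the
two cases are at most
\[
\frac{(2s/b)^2}{\sigma_1^2}=\frac{32\,d\ell^3s^2}{\gamma^2b^2}
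\qquad\text{and}\qquad
K\,\frac{(2M/(bN))^2}{\sigma_2^2}\le\frac{40\,d\ell^2s^2}{\gamma^2b^2}.
\]
As $\ell\ge2$, both are at most $dw^2/(8b^2)=\tau\,(n\theta w/b)^2$. The total
cost is therefore at most $\tau$.

(ii) Fix a call and condition on the past. With full batches there is no sampling
error. With a fresh batch, $b\ge w^2$ gives
$s\sqrt{32\ell/b}\le\gamma/(2\ell)$. By \eqref{eq:conc}, except with probability
$4de^{-\ell}$, the sampling error of $\oracle_1$ or $\oracle_2$ is at most
$\gamma/(2\ell)$, and that of $\oracle_3$ satisfies
\[
\|H-\nabla^2F(x)\|\le M\sqrt{32\ell/b}
=\frac{\lambda}{\gamma}\,s\sqrt{32\ell/b}\le\lambda .
\]
For $\oracle_1$ and $\oracle_2$, Fact~\ref{fact:gauss} gives
$\|\sigma_1\xi\|\le\sigma_1\sqrt{2d\ell}=\gamma/(2\ell)$ except with probability
$2de^{-\ell}$, and then the call is accurate. For $\oracle_3$, the bounds
$-2\lambda$ and $-4\lambda$ that Lemma~\ref{lem:curv} gives for $H$ become
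$-\lambda$ and $-5\lambda$ for $\nabla^2F(x)$, as required. So each call fails
with probability at most $7dKe^{-\ell}$. By \eqref{eq:K}, a union bound over at
most $3n^2$ calls gives $420\,n^3d\ell e^{-\ell}\le420\,n^3de^{-\ell/2}\le\omega$.
\qed

\subsection{Proof of Theorem~\ref{thm:emp}}

Since $\theta\ge1/(2n)$, we have $\gamma\ge G/n$ and $\gamma^3\ge BGM/n^2$, as
needed for \eqref{eq:range}. Every batch has $b=n$, and on every run
Lemma~\ref{lem:frame} gives
\[
\sum(\theta w)^2\le\frac{512\,\ell^3\theta^2GW}{\gamma^2}
=\frac{1024\,\ell^3G^2\theta^2}{\gamma^2}
+\frac{512\,\ell^4BGM\theta^2}{\gamma^3}
\le\frac{1024}{64^2}+\frac{512}{64^3}<1 .
\]
Privacy follows from Lemma~\ref{lem:oracles}(i). The guarantee on the output
follows from Lemma~\ref{lem:oracles}(ii) and Lemma~\ref{lem:frame}. \qed

\subsection{Proof of Theorem~\ref{thm:pop}}

Clearly $\gamma\ge G/n$ and $\gamma^3\ge BGM/n^2$. By Lemma~\ref{lem:frame}, the
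number of calls is at most $W/\gamma\le\ell^3GW/\gamma^2$, and on every run
\begin{align*}
\frac1n\sum b
&\le\frac{513\,\ell^3GW}{n\gamma^2}+\frac{16\,\ell^{3/2}\theta W}{\gamma}\\
&=\frac{1026\,\ell^3G^2}{n\gamma^2}+\frac{513\,\ell^4BGM}{n\gamma^3}
+\frac{32\,\ell^{3/2}G\theta}{\gamma}+\frac{16\,\ell^{5/2}BM\theta}{\gamma^2}\\
&\le\frac{1026}{64^2}+\frac{513}{64^3}+\frac{32}{64}+\frac{16}{64^2}<1 .
\end{align*}
So the records never run out. Each record lies in at most one batch, and
$b\ge n\theta w$, so Lemma~\ref{lem:oracles}(i) gives privacy. Given the past,
the unused records are i.i.d.\ from $\calP$, and $b\ge w^2$. The guarantee on the
output thus follows from Lemma~\ref{lem:oracles}(ii) and Lemma~\ref{lem:frame}.
\qed

\subsection{Proof of Corollary~\ref{cor:compare}}

Every point is a $4G$-SOSP, so each term in our bounds may be capped at $G$.
A minimum is at most a weighted geometric mean, which gives
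$\min\{G,(BM\theta)^{1/2}\}\le G^{1/7}(BM\theta)^{3/7}$. It remains to absorb
$G\theta$ and $G/\sqrt n$.

The condition $\kappa_{\rm emp}\le B/M$ says that $G^2\theta\le BM$, which is
equivalent to $G\theta\le\alpha_{\rm emp}$. The condition
$\kappa_{\rm pop}\le B/M$ says that $G^2\le BM\sqrt n$ and
$G^2\theta^{4/3}\le BM$. These are equivalent to $G/\sqrt n\le(BGM/n)^{1/3}$ and
$G\theta\le G^{1/7}(BM\theta)^{3/7}$.

Finally, suppose that each loss has range at most $B$. The step
$x\mapsto x-\nabla f(x)/M$ lowers $f$ by at least $\|\nabla f(x)\|^2/(2M)$, so
each loss is $\sqrt{2BM}$-Lipschitz, and we may decrease $G$ until $G^2\le2BM$.
Then $G/\sqrt n\le(2BGM/n)^{1/3}$, and $\min\{G,G\theta\}$ is at most both
$G\theta^{2/3}\le(2BGM\theta^2)^{1/3}$ and
$G\theta^{3/7}\le G^{1/7}(2BM\theta)^{3/7}$. \qed

\subsection{Implementation}
\label{app:impl}

Algorithm~\ref{alg:curv} uses $H$ only through products $Hu$ with $\|u\|\le1$.
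To work with gradients alone, in exact arithmetic, replace $Hu$ by
$(\nabla F_S(x+\beta u)-\nabla F_S(x))/\beta$ for a small $\beta>0$. This is
still an average of $b$ vectors of norm at most $M$, so the privacy proof is
unchanged. It differs from $Hu$ by at most $\rho\beta/2$, so the conditional law
of each Gaussian $u_k$ changes by at most $\rho\beta/(N\sigma_2)$ in total
variation. There are at most $3n^2K$ such iterates. With
$\beta=\omega N\sigma_2/(3n^2K\rho)$, the failure probability grows by at most
$\omega$, and halving $\omega$ at the outset restores it.

A call of size $s$ now takes $O(\ell(1+s/\gamma))$ batch gradients. By
Lemma~\ref{lem:frame}, a run takes $O(\ell W/\gamma)=\tilde O(G/\gamma+BM/\gamma^2)$
of them, which is $\tilde O(n^2)$ by \eqref{eq:range}. In the population case
each record serves one call, and $K=O(\ell\sqrt{G/\gamma})=O(\ell n^{1/4})$, so
$\tilde O(n^{5/4})$ individual gradients are evaluated.

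\end{document}
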